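# How Long to Force: A Sharp Escape Barrier for Idealized Routed Forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming avatars trained with Distribution Matching Distillation (DMD) tend to collapse onto a static video. Routed Forcing counters this by choosing, by region and noise level, whether the teacher is queried on the student's video or on a real one. We determine how quickly *any* such choice can undo the collapse in an idealized model. The teacher has finitely many modes, the denoisers are exact, real videos are drawn afresh at each step, and each seed's output follows its expected update freely. The router may inspect the student, the noise and $n$ real videos, and may choose among a fixed number of noise levels with mean at most $\bar\sigma$.

One explicit number, the **routing barrier** $b$, governs the answer. If $b>0$, the best possible time for half of the seeds to leave the static mode is $\exp\bigl((b^2+o(1))/2\bar\sigma^2\bigr)$ as $\bar\sigma\to0$. If $b<0$, bounded time suffices. With one real video per step and gestures of equal size, $b$ is positive whenever the static video has probability above one half or the gestures average to the static video, even for per-pixel masks. Allowing the router to skip an update removes the barrier.

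## 1 Introduction

Real-time avatar generation relies on distilling a slow video diffusion model into a fast student, usually with DMD (Yin et al., 2024; X. Huang et al., 2025). The student often loses the teacher's gestures (Y. Huang et al., 2026). Data-Forcing Distillation (DFD; S. Chen et al., 2026) responds by evaluating the teacher on a real video. Routed Forcing (Su et al., 2026) does so only in the non-mouth person region at high noise, and falls back to DMD otherwise.

Su et al. support this design with a model that has one static mode, two dynamic modes and two seeds. For one choice of parameters, DMD never leaves the static mode (their Proposition 4). With the real video fixed to a dynamic one, DFD has a stable state with two distinct dynamic outputs (their Proposition 3).

However, this example does not say which teachers routing can recover when the real video is random. It also leaves open what better routers could achieve. Their masks already depend on both the real video and the student's rollout, so finer masks, adaptive thresholds and several candidate videos are natural next steps.

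We bound all of these improvements at once, for finitely supported teachers, exact denoisers and a freely moving student. Wherever a router declines a real video, the DMD fallback pulls a collapsed seed back toward the static video. This limits how far real videos can draw the seed. The remaining distance to a gesture's basin is the routing barrier.

Our contributions, all within this model, are as follows:

- We prove a non-asymptotic lower bound on the escape time of every router when the barrier is large relative to the noise. It extends the two-seed DMD trap of Su et al. to all routers and exponentially many seeds.
- We construct a router that attains the exponent of this bound in the small-noise limit, using a single noise level.
- We evaluate the barrier for four families of teachers. For the teacher of Su et al. with large motion and one real video per step, its sign changes at static probability about one half.
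- We show that a router allowed to skip updates faces no such barrier.

## 2 Related Work

**Distillation with real data.** S. Chen et al. (2026) show that the DFD correction has mean zero when the student matches the data, and estimate its variance. Su et al. (2026) analyze its dependence on the noise level and give the example above. Their analysis treats the update before masking. *We include the masks, let them depend on all the samples, and optimize over them.*

**Mode collapse.** Scores carry little information about the weights of separated modes (Wenliang and Kanagawa, 2020). Soletskyi et al. (2024) and Fogliani et al. (2026) analyze collapse and annealing in variational inference with two Gaussian components. *We allow any finite set of modes and ask how much access to real samples can help.*

**Slow distributional flows.** Exponential exit times are classical for randomly perturbed systems (Freidlin and Wentzell, 2012). McBride et al. (2026) use first-passage times to study Wasserstein gradient flows on multimodal targets. Stéphanovitch and Aamari (2026) prove logarithmically slow worst-case convergence for drifting flows with a fixed Gaussian bandwidth. *The routed flow is deterministic, controlled, and in general not a gradient flow, so these results do not apply to it.*

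## 3 The Routing Barrier

We define the model in §3.1, introduce the barrier in §3.2, and state the escape law in §3.3. Appendices A and B prove its two halves.

### 3.1 Preliminaries

**Teacher and student.** Fix the condition. The teacher, which is also the data law, is $p=\sum_{j=0}^K w_j\delta_{x_j}$ on $\mathbb R^d$, with distinct modes and positive weights. The static video is $x_0=0$, and $x_1,\dots,x_K$ are the *gestures*. Write $D_j=\|x_j\|$, $e_j=x_j/D_j$ and $D=\max_j D_j$.

At training time $t$, the student maps a seed $\xi\sim\mathcal U(0,1)$ to $X_t(\xi)$, whose law $q_t$ has finite mean. An *$N$-seed student* is constant, at all times, on each of $N$ fixed sets of seeds of mass $1/N$.

For a law $q$, a sample $X\sim q$ and an independent standard Gaussian $\epsilon$, put

$$m_q^\sigma(y)=\mathbb E[X\mid X+\sigma\epsilon=y],\qquad \bar m_q^\sigma(x)=\mathbb E_\epsilon\, m_q^\sigma(x+\sigma\epsilon).$$

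The level $\sigma$ is $\mathrm{SNR}^{-1/2}$ in the notation of Su et al.

**Routers.** Partition the coordinates into $k$ regions with projections $P_1,\dots,P_k$. Taking $k=d$ allows masks of any shape. For each time and seed, a router acts in two steps.

1. It chooses a distribution over $J$ available noise levels, with mean at most $\bar\sigma$, and draws $\sigma$ from it.
2. It observes fresh independent draws of $\epsilon$ and $Y_1,\dots,Y_n\sim p$. It then chooses $I_R\in\{0,\dots,n\}$ for each region $R$.

Both choices may use the seed, the whole teacher and the student's entire history. With $Y_0=X_t(\xi)$, the update and the flow are

$$u=m_{q_t}^\sigma(Y_0+\sigma\epsilon)-\sum_{R=1}^k P_R\,m_p^\sigma(Y_{I_R}+\sigma\epsilon),\qquad \dot X_t(\xi)=-\mathbb E[u\mid\xi].\tag{1}$$

Solutions are jointly measurable, and absolutely continuous in $t$. The choice $I_R=0$ is DMD, and $I_R\ge1$ is DFD with shared noise.

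The Routed Forcing rule is a router with $n=1$ and $k=d$, for any schedule with finitely many timesteps short of pure noise. Level-dependent loss weights can be absorbed into the level distribution and the time unit.

### 3.2 Observation: Real Videos Have Limited Reach

The *static cell* consists of the videos closer to $x_0$ than to any gesture:

$$V=\{x: g_j(x)>0\text{ for all }j\ge1\},\qquad g_j(x)=\tfrac12D_j-\langle e_j,x\rangle .$$

Inside $V$ and at small noise, the DMD query returns nearly $0$. To pull toward $x_j$, a router should therefore take, in each region, the best of $0$ and the $n$ real videos. This defines the *reach* $\zeta_j$ and the *routing barrier* $b$:

$$\zeta_j=\sum_{R=1}^k\mathbb E\max\bigl\{0,\langle P_Re_j,Y_1\rangle,\dots,\langle P_Re_j,Y_n\rangle\bigr\},\qquad b_j=\tfrac12D_j-\zeta_j,\qquad b=\min_{j\ge1}b_j .\tag{2}$$

The barrier depends on the teacher, the regions and $n$. It does not depend on the noise schedule.

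### 3.3 How Long to Force: The Escape Law

Start from $X_0\equiv0$. Let $T^*(\bar\sigma)$ be the infimum of the times by which some router, with some choice of $J$ levels, makes at least half of the seeds leave $V$.

**Theorem 1 (Escape law).** *Fix the teacher, the regions, $n$ and $J$. If $b>0$, then*

$$\lim_{\bar\sigma\to0}\,2\bar\sigma^2\log T^*(\bar\sigma)=b^2 .$$

*If $b<0$, then $T^*(\bar\sigma)$ stays bounded as $\bar\sigma\to0$. In both cases, the upper bound is attained by a router with one noise level whose masks ignore $\epsilon$.*

By scaling, this limit is the same as fixing the schedule and letting the size of the motion grow.

**Why no router is faster.** The fake denoiser contributes a restoring force $-X_t$ and a residual push $X_t-\bar m_{q_t}^\sigma(X_t)$. Whatever the student is, this push is sub-Gaussian across seeds at scale $\sigma$. It therefore plays the role of thermal noise, although the flow is deterministic.

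**How the best router works.** It holds most seeds near the farthest reachable point and splits off a packet of mass about $e^{-b^2/2\sigma^2}$. Within distance $b$, the fake denoiser attributes this packet to the bulk. The packet thus feels no additional restoring force, and a small pull carries it out of $V$. The router repeats this one packet at a time.

**Finitely many seeds.** The same exponent is a sharp threshold for the number of seeds. Let $0<\delta<b$ and let $\bar\sigma$ be small. An $N$-seed student with $N\le e^{(b-\delta)^2/2\bar\sigma^2}$ stays in $V$ forever under every router (Proposition A). Some student with $N\le e^{(b+\delta)^2/2\bar\sigma^2}$ escapes (Proposition B).

## 4 Examples

### 4.1 Values of the Barrier

Let $Y\sim p$ and $\mu=\mathbb EY$. The following statements hold for every partition into regions.

**Proposition 1 (Four families of teachers).**

1. *If $n=1$ and all gestures have norm $D$, then $b\ge(w_0-\frac12)D$.*
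2. *If in addition $\mu=0$, then $b\ge w_0D/2$. Equality holds for two opposite gestures.*
3. *If the gestures occupy disjoint sets of coordinates, then $b_j=\bigl((1-w_j)^n-\frac12\bigr)D_j$.*
4. *If $\mathbb Ee^{\langle v,Y\rangle}\le e^{\gamma^2\|v\|^2/2}$ for all $v$, then $b_j\ge\frac12D_j-\gamma\sqrt{2k\log(n+1)}$.*

*Proof.* Cauchy–Schwarz gives $\sum_R|\langle P_Re_j,Y\rangle|\le\|Y\|$. In case 1, this yields $\zeta_j\le(1-w_0)D$.

In case 2, each $\langle P_Re_j,Y\rangle$ is centered, so the mean of its positive part is half its mean absolute value. Hence $\zeta_j\le(1-w_0)D/2$, with equality for gestures $\pm x_1$.

In case 3, the maximum in (2) is $\|P_Rx_j\|^2/D_j$ if some $Y_i$ equals $x_j$, and zero otherwise.

In case 4, the sub-Gaussian maximal inequality bounds the $R$-th term of (2) by $\gamma\|P_Re_j\|\sqrt{2\log(n+1)}$, and $\sum_R\|P_Re_j\|\le\sqrt k$. ∎

**The teacher of Su et al.** Its two equally likely gestures have a common norm $D$ and inner product $D^2-2\ell^2\sin^2\varphi_*$, where $\ell$ and $\varphi_*$ are their detail scale and action angle. Case 1 and the inequality $\zeta_j\ge\langle e_j,\mu\rangle$ give, for $n=1$,

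$$0\le b-(w_0-\tfrac12)D\le \ell^2/D .$$

Their parameters, with $w_0=0.1$, give a negative barrier. Every $w_0>1/2$ gives a positive one.

**Balanced motion.** Their example also benefits from both gestures pointing in nearly the same direction. If the gestures are opposite, case 2 gives a positive barrier however rare the static video is. The optimal time is then $\exp\bigl((w_0^2D^2+o(1))/8\bar\sigma^2\bigr)$. By Proposition B, the same exponent suffices to approximate the whole teacher.

**More videos and finer masks.** For disjoint gestures of probability $w$ each, finer masks do not change the barrier. It is positive unless $n\ge\log2/\log\frac1{1-w}$. If the gestures are the $2^d$ sign patterns with equal weights, case 4 applies with $\gamma=1$ and $D_j=\sqrt d$. The barrier is then positive unless $n+1\ge e^{d/8k}$, which is exponential in the average region size.

### 4.2 Removing the Fallback

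Suppose the router may also set $u=0$ after seeing the real video.

**Proposition 2 (Skipping removes the barrier).** *Let $n=1$ and $X_0\equiv0$, and use one level $\sigma$. Split the seeds into groups of masses $w_0,\dots,w_K$. Let group $j$ apply whole-frame DFD when $Y_1=x_j$ and skip the update otherwise. Then its output $x(t)$ satisfies*

$$\|x(t)-x_j\|\le e^{-w_jt}\|x_j\|+2\sigma\sqrt{2\log(1/w_j)} .$$

*Proof.* The group moves as one point, with $\dot x=w_j\bigl(\bar m_p^\sigma(x_j)-\bar m^\sigma_{q_t}(x)\bigr)$. Both queries are made at atoms of mass at least $w_j$. By Lemma 1 below, $\dot x=w_j(x_j-x+r_t)$ with $\|r_t\|\le2\sigma\sqrt{2\log(1/w_j)}$. Integrating gives the claim. ∎

### 4.3 Limitations

The model omits guidance, parameter sharing across seeds and minibatch noise. It draws real videos afresh, as in the population-level setup of Su et al., so it does not describe memorizing one fixed video. The bounds are informative only when the barrier is large relative to the mean noise, and we do not treat $b=0$. The routers we construct know the teacher's modes and are not proposed as practical algorithms. Our results therefore do not contradict the reported empirical gains of Routed Forcing.

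## 5 Conclusion

In the idealized model, masks and real videos affect the optimal escape exponent only through the routing barrier, and the noise schedule only through its mean. When the barrier is positive, every router needs exponential time in the small-noise limit. Since skipping updates avoids this, the DMD fallback is a natural target for further work.

## Appendix A. Why No Router Escapes Faster

Lemmas 1–3 control the fake term, the DMD query and the real-video queries in (1). Proposition A combines them.

### A.1 The Three Terms of the Update

The first lemma is the standard sub-Gaussian bound for a smoothed score (see, for example, H. Chen et al., 2023), averaged over the noise.

**Lemma 1 (Fake-score push).** *Let $X\sim q$ and $S(x)=x-\bar m_q^\sigma(x)$. Then $\mathbb Ee^{\langle v,S(X)\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. If $q(\{x\})\ge\omega>0$, then $\|S(x)\|\le\sigma\sqrt{2\log(1/\omega)}$.*

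*Proof.* Put $Z=X+\sigma\epsilon$. Then $Z-m_q^\sigma(Z)=\sigma\mathbb E[\epsilon\mid Z]$ and $\mathbb E[Z\mid X]=X$, so

$$S(X)=\sigma\,\mathbb E\bigl[\mathbb E[\epsilon\mid Z]\bigm| X\bigr].$$

Two applications of Jensen's inequality give the first claim. For the second, keep only the atom at $x$ and take $v=S(x)/\sigma^2$. ∎

The next lemma is a Chernoff bound, whose case $s=1/2$ is used by Su et al. In a finite mixture of point masses, define the *cost* at $x$ of a component with position $c$ and mass $\omega$ as $\|x-c\|^2+2\sigma^2\log(1/\omega)$. Its *weight* at $x$ is its posterior probability at $x+\sigma\epsilon$, averaged over $\epsilon$.

**Lemma 2 (Posterior weights).** *If the cost of the component at $c'$ minus the cost of the component at $c$ equals $\Gamma$, then for every $s\in[0,1]$ the weight of $c'$ is at most*

$$\exp\Bigl(\frac{-s\Gamma+s^2\|c-c'\|^2}{2\sigma^2}\Bigr).$$

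*Proof.* The posterior odds $L$ of $c'$ against $c$ satisfy $\log L=-\Gamma/2\sigma^2+\langle\epsilon,c'-c\rangle/\sigma$. The posterior probability of $c'$ is at most $\min\{1,L\}\le L^s$. Take expectations. ∎

The third lemma shows that denoising with shared noise cannot increase the reach.

**Lemma 3 (Reach at every level).** *For every $\sigma$, every $Y_0=x$ and every choice of the $I_R$,*

$$\mathbb E\Bigl\langle e_j,\sum_RP_R\,m_p^\sigma(Y_{I_R}+\sigma\epsilon)\Bigr\rangle\le\zeta_j+\mathbb E\|m_p^\sigma(x+\sigma\epsilon)\| .$$

*Proof.* Fix $R$ and let $H_i=\langle P_Re_j,m_p^\sigma(Y_i+\sigma\epsilon)\rangle$. Then

$$H_{I_R}\le|H_0|+\max\{0,H_1,\dots,H_n\}.$$

By Cauchy–Schwarz, the terms $|H_0|$ sum over $R$ to at most $\|m_p^\sigma(x+\sigma\epsilon)\|$.

Given $\epsilon$, the variables $H_1,\dots,H_n$ are independent with a common distribution function $F_\epsilon$. Since $\mathbb E[F_\epsilon(h)^n]\ge(\mathbb EF_\epsilon(h))^n$, their maximum is stochastically at most the maximum of the independent variables

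$$H_i'=\mathbb E\bigl[\langle P_Re_j,Y_i\rangle\bigm| Y_i+\sigma\epsilon_i\bigr],$$

where the $\epsilon_i$ are independent Gaussians. Jensen's inequality, conditional on all these observations, bounds $\mathbb E\max\{0,H'_1,\dots,H'_n\}$ by the $R$-th term of (2). ∎

### A.2 The Lower Bound

We also allow an arbitrary disturbance of norm at most $\kappa$ to be added to each seed's velocity in (1). Set

$$\Lambda=\sqrt{1+2\log(K/w_0)},\qquad \eta=\sqrt{D\Lambda\bar\sigma},\qquad a=b-2\eta-\kappa .$$

**Proposition A (Trap for every router).** *Suppose that $a>0$ and $\|X_0(\xi)\|\le\eta$ for all $\xi$. For every router and every $T\ge0$,*

$$\Pr\bigl(X_t\notin V\text{ for some }t\le T\bigr)\le K\bigl(1+(J+1)T\bigr)\,e^{-a^2/2\bar\sigma^2}.\tag{3}$$

*For an $N$-seed student with $\bar\sigma\sqrt{2\log N}<a$, no seed ever leaves $V$.*

*Proof.* Let $\tau(\xi)$ be the first time at which $g_j(X_t)\le\eta$ for some $j$. It is positive because $D_j/2\ge b>2\eta$.

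*Step 1: the DMD query.* Suppose $g_j(x)\ge\eta$ for all $j$. We have $\|x-x_j\|^2-\|x\|^2=2D_jg_j(x)$. Lemma 2 with $s=\eta/D_j$ therefore bounds the teacher's weight on $x_j$ by $w_0^{-1}e^{-\eta^2/2\sigma^2}$. Hence

$$\mathbb E\|m_p^\sigma(x+\sigma\epsilon)\|\le D\min\Bigl\{1,\frac K{w_0}e^{-\eta^2/2\sigma^2}\Bigr\}\le\frac{D\Lambda\sigma}{\eta}.$$

The last inequality is immediate if $\eta/\sigma\le\Lambda$. Otherwise it holds because $he^{-h^2/2}$ decreases for $h\ge1$ and $(K/w_0)e^{-\Lambda^2/2}\le1$. Averaged over the level, the bound is at most $D\Lambda\bar\sigma/\eta=\eta$.

*Step 2: a scalar comparison.* Fix $j$. Let $\nu_l=\nu_l(t,\xi)$ be the probability of level $\sigma_l$, and define

$$G_{l,t}=\frac{\langle e_j,X_t-\bar m_{q_t}^{\sigma_l}(X_t)\rangle}{\sigma_l},\qquad F_t=\sum_{l=1}^J\nu_l\sigma_lG_{l,t},\qquad U_t=\int_0^te^{-(t-s)}F_s\,ds .$$

For almost every $t\le\tau$, Lemma 3 and Step 1 give

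$$\tfrac{d}{dt}\langle e_j,X_t\rangle\le-\langle e_j,X_t\rangle+F_t+\zeta_j+\eta+\kappa .$$

Since $\langle e_j,X_0\rangle\le\eta$ and $\zeta_j\ge0$, it follows that $\langle e_j,X_t\rangle\le\zeta_j+\eta+\kappa+U_t$. If $j$ is the index attained at time $\tau$, then $U_\tau\ge b_j-2\eta-\kappa\ge a$.

For an $N$-seed student, Lemma 1 gives $F_t\le\bar\sigma\sqrt{2\log N}$. Thus $U_t<a$ at all times, which proves the second claim.

*Step 3: few seeds receive a large push.* We have $F_t\le\bar\sigma\max\{0,G_{1,t},\dots,G_{J,t}\}$. Lemma 1 applies to $q_t$ whether or not some seeds have already escaped. So for $\beta>0$,

$$\mathbb Ee^{\beta F_t}\le(J+1)e^{\beta^2\bar\sigma^2/2}.$$

Since $\dot U_t=F_t-U_t$, convexity of the exponential gives

$$\tfrac d{dt}e^{\beta U_t}=\beta e^{\beta U_t}(F_t-U_t)\le e^{\beta F_t}.$$

Therefore $\mathbb E\sup_{t\le T}e^{\beta U_t}\le1+(J+1)Te^{\beta^2\bar\sigma^2/2}$. Markov's inequality with $\beta=a/\bar\sigma^2$ and a union bound over $j$ give (3). ∎

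With $\kappa=0$, we have $a\to b$ as $\bar\sigma\to0$. This proves the lower bound in Theorem 1.

**The student of Su et al.** For $\ell=1$, their parametrization projects each seed's velocity onto the tangent plane of a unit cylinder. The discarded part lies in the two angular coordinates. There, measured from the cylinder's axis, the fake term has norm at most $1$ and the routed teacher term at most $\sqrt2$. Proposition A thus applies with $\kappa=1+\sqrt2$. For $w_0>1/2$, fixed $\bar\sigma$ and large enough motion, both seeds stay in $V$ forever under every router that uses one fresh real video per step.

## Appendix B. A Router That Attains the Barrier

Throughout, $X_0\equiv0$, there is one level $\sigma$, and there is no disturbance.

**Proposition B (Matching router).** *Fix $\delta>0$. The following hold for all sufficiently small $\sigma$, with masks that ignore $\epsilon$.*

1. *Suppose $b>0$. Let $\mathcal G$ be a nonempty set of gestures with $b_j=b$ that are pairwise more than $2b$ apart. Let $\pi_j>0$ for $j\in\mathcal G$, with $\pi_0:=1-\sum_{j\in\mathcal G}\pi_j>0$. Then some router reaches a student with mass at least $\pi_j-\delta$ within distance $\delta$ of $x_j$ for every $j\in\mathcal G\cup\{0\}$. It uses an $N$-seed student, and both $N$ and the time taken are at most $e^{(b+\delta)^2/2\sigma^2}$.*
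2. *Suppose $b<0$. Then some router brings all seeds within distance $\delta$ of one gesture, in time bounded independently of $\sigma$.*

Part 1 with a single gesture and $\pi_j=3/4$, together with part 2, gives the upper bounds in Theorem 1.

*Proof.* All positions will lie in a fixed bounded subset of $W=\operatorname{span}\{P_Rx_l\}$. Balls and interiors are taken in $W$, and $o(1)$ terms are uniform as $\sigma\to0$. We drop the superscript $\sigma$.

By Lemma 2 with $s=\sigma$, a component has weight $o(1)$ whenever its cost exceeds that of another by at least a positive constant times $\sqrt\sigma$. We call such a component *negligible*.

*Step 1: the available controls.* A *rule* is a randomized choice of the $I_R$ as a function of the real videos. Associate with it

$$Q=\sum_R\Pr(I_R=0)P_R,\qquad z=\sum_R\mathbb E\bigl[P_RY_{I_R}\mathbf 1\{I_R\ge1\}\bigr].$$

Since $\bar m_p(x_l)=x_l+o(1)$, the rule gives a seed at $x$ the velocity

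$$\dot x=A-\bar m_q(x),\qquad A=Q\,\bar m_p(x)+z+o(1).\tag{4}$$

Let $\mathcal Z_i$ be the set of the points $Qx_i+z$ over all rules. It is compact and convex, and it contains $x_i$. Forcing region $R$ exactly when $Y_1=x_l$ shows that it also contains $x_i+w_lP_R(x_l-x_i)$ for all $R$ and all $l\ge0$. Hence it has nonempty interior in $W$. By (2), $\max_{z\in\mathcal Z_0}\langle e_j,z\rangle=\zeta_j$.

Suppose that $B(c,2\rho)\subset\mathcal Z_i$ for a fixed $\rho>0$, and that $\bar m_p(x)=x_i+o(1)$. The attainable values of $A$ form a compact convex subset of $W$ whose support function is within $o(1)$ of that of $\mathcal Z_i$. So every $A\in B(c,\rho)$ is attained exactly. We call this *steering*. Rules form a polytope, and taking the rule of least norm makes the choice measurable.

*Step 2: the crossing point.* Assume $b>0$ and fix $j\in\mathcal G$. Every point of $\mathcal Z_0$ satisfies $g_l\ge b_l\ge b$ for all $l$. Choose $z_j\in\mathcal Z_0$ with $g_j(z_j)=b$, and put $h_j=z_j+be_j$, so that $g_j(h_j)=0$.

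On the segment $[z_j,h_j]$ we have $g_l>0$ for every $l\ne j$. If $e_l\ne e_j$, this follows from $g_l(z_j+se_j)\ge b-s\langle e_l,e_j\rangle$. If $e_l=e_j$, then $\zeta_l=\zeta_j$ and $D_l\neq D_j$, so $b_l>b$.

The other gestures are therefore negligible on a fixed neighborhood $\mathcal N_j$ of this segment, where

$$\bar m_p(x)=\alpha(x)x_j+o(1),\qquad 0\le\alpha\le1 .\tag{5}$$

Moreover, $\alpha=o(1)$ when $g_j\ge\sqrt\sigma$, and $\alpha=1-o(1)$ when $g_j\le-\sqrt\sigma$.

Since $\zeta_l\ge w_lD_l>0$, every $D_l$ exceeds $2b$. Let $b^+>b$ be half the smallest distance between the modes indexed by $\mathcal G\cup\{0\}$. A point in the closed Voronoi cell of one of these modes is at distance at least $b^+$ from the others.

*Step 3: parameters.* Fix $\theta>0$, small in terms of $\delta$ and the geometry above. In particular, require $2\theta<\delta$ and $b+4\theta<b^+$. Choose

- $y_j\in\operatorname{int}\mathcal Z_0$ within $\theta$ of $z_j$, for $j\in\mathcal G$;
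- $c_j\in\operatorname{int}\mathcal Z_j$ within $\theta$ of $x_j$, for $j\in\mathcal G\cup\{0\}$;
- $\rho\in(0,\theta)$ such that the balls of radius $2\rho$ about these points lie in the respective sets.

Divide the seeds into $N=\lceil e^{(b+2\theta)^2/2\sigma^2}\rceil$ equal *packets*. The cost of a packet at its own position is $(b+2\theta)^2+o(1)$.

For each $j\in\mathcal G$ in turn, we send $\lfloor\pi_jN\rfloor$ packets from $y_j$ to $c_j$, one at a time. Unsent packets share one position and form the *bulk*. Delivered packets are *parked* at $c_j$.

*Step 4: holding the other seeds.* Initially the student is a single point, so $\bar m_q(x)=x$. Steering with $A=c_0$ brings it within $\rho/2$ of $c_0$ in bounded time. Steering at speed $\rho/2$ then brings it exactly to $c_0$.

The bulk always has mass at least $\pi_0$, so $\bar m_q(y)=y+o(1)$ at its position $y$ by Lemma 1. Steering can therefore hold it still, or move it at speed $\rho/2$ along segments between $c_0$ and the $y_j$.

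At a parked cluster $c_j$, the bulk and the other parked clusters are at distance at least $b^+-\theta$, so they are negligible. The travelling packet at $x$ is no heavier than the cluster. Lemma 2 with $s=1/2$ bounds its effect on $\bar m_q(c_j)$ by

$$\|x-c_j\|\,e^{-\|x-c_j\|^2/8\sigma^2}=O(\sigma).$$

Thus $\bar m_q(c_j)=c_j+o(1)$, and steering holds the cluster exactly in place.

*Step 5: pushing a packet across.* Give the packet a fixed rule with $z=y_j+\rho e_j$. Let

$$L=\{y_j+se_j:0\le s\le g_j(y_j)\},\qquad\text{where } b\le g_j(y_j)\le b+\theta .$$

Within $\theta/2$ of $L$, the bulk has cost at most $(b+\frac32\theta)^2+o(1)$. The packet itself and all parked clusters are then negligible, so $\bar m_q(x)=y_j+o(1)$. By (4) and (5),

$$\dot x=\rho e_j+\alpha(x)Qx_j+o(1).$$

Because $\langle e_j,Qx_j\rangle\ge0$, the margin $g_j$ decreases at rate at least $\rho/2$. The middle term is $o(1)$ until $g_j=\sqrt\sigma$, and the layer $|g_j|\le\sqrt\sigma$ is crossed in time $o(1)$. So the packet stays within $o(1)$ of $L$. In bounded time it reaches $g_j=-\sqrt\sigma$, at a point within $2\theta$ of $h_j$.

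*Step 6: delivering the packet.* Now $\bar m_p(x)=x_j+o(1)$. Steer with $A=c_j+\rho'(c_j-x)$, where the constant $\rho'>0$ keeps $A$ in $B(c_j,\rho)$.

Let $\lambda$ and $\lambda'$ be the weights of the packet and the bulk at $x$. In the cell of $x_j$, clusters parked at other gestures are negligible. The contribution of a cluster at $c_j$ cancels in $A-\bar m_q(x)$. Hence

$$\dot x=(\rho'+\lambda)(c_j-x)+\lambda'(c_j-y_j)+o(1).\tag{6}$$

While $g_j(x)\ge-3\theta$, both $c_j-x$ and $c_j-y_j$ have $e_j$-component at least $D_j/4$. Thus $\|\dot x\|\le C\langle e_j,\dot x\rangle$ for small $\sigma$, with $C$ independent of $\theta$. The packet reaches $g_j=-3\theta$ in bounded time after travelling a distance at most $3C\theta$. For small $\theta$ it stays in $\mathcal N_j$, so steering remains valid.

When $g_j(x)\le-\frac52\theta$, the bulk is at distance at least $b+\frac52\theta$, and so $\lambda'=o(1)$. By (6), the packet then follows the straight segment to $c_j$ up to $o(1)$, contracting at rate at least $\rho'$. By convexity, this segment has $g_j\le-3\theta$ and lies in a fixed compact subset of the open cell of $x_j$. The estimates therefore persist along it.

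After bounded time the packet is within $\rho/4$ of $c_j$. There $\|\bar m_q(x)-c_j\|\le\rho/4+o(1)$, so steering at speed $\rho/2$ brings it exactly to $c_j$.

Each packet takes time bounded independently of $\sigma$. After the last one, return the bulk to $c_0$. The total time is $O(N)$, which is at most $e^{(b+\delta)^2/2\sigma^2}$ for small $\sigma$ because $2\theta<\delta$. This proves part 1.

*Step 7: a negative barrier.* If $b<0$, some $z\in\mathcal Z_0$ lies outside the closure of $V$. Perturb it within $\mathcal Z_0$ so that the numbers $\langle z,x_l\rangle/D_l^2$ are distinct, and let $j$ maximize them. The segment $[0,z]$ then leaves $V$ at a point $h$ where only $g_j$ vanishes, and $\langle e_j,z-h\rangle>0$. In particular, (5) holds near $[0,h]$.

Apply a rule with this $z$ to all seeds. The student remains a single point, and

$$\dot x=z-x+\alpha(x)Qx_j+o(1).$$

As in Step 5, it reaches $g_j=-\sqrt\sigma$ in bounded time, within $o(1)$ of $h$. Then switch to DMD, so that $\dot x=x_j-x+o(1)$. Near $h$ the margin $g_j$ keeps decreasing, and every other gesture is negligible along $[h,x_j]$. The student therefore comes within $\delta$ of $x_j$ in bounded time. ∎
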